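# How Early Does Policy Evaluation Become Instance-Optimal? A Square-Root Threshold in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khamaru, Pananjady, Ruan, Wainwright and Jordan identified a variance functional that governs the local $\ell_\infty$-risk of policy evaluation. With effective horizon $H$, their lower bound requires order $H^2$ samples per state, and their algorithm order $H^3$. We determine how far these requirements can be lowered when all nonzero transition probabilities are at least $p$. For $p\gtrsim 1/H$, the threshold is $\sqrt{H/p}$ up to logarithmic factors, with no mixing or reversibility assumption. Above it, the lower bound holds, and a recentered least-squares estimator attains the asymptotic risk with leading constant one. Below it, a single-server queue shows that both conclusions fail. The best uniform ratio between the error from $N$ samples and the variance benchmark is $1+H/(pN^2)$, up to logarithmic factors. By contrast, the plug-in estimator can need order $H^2$ samples even when $p=1/2$. As a corollary, the minimax sample complexity on this class is $H^{5/2}/(\sqrt p\,\epsilon^2)$ per state, again up to logarithmic factors.

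## 1 Introduction

Policy evaluation is the task of estimating the value function of a Markov reward process (MRP) from sampled transitions and rewards. For a fixed process and a growing number $N$ of samples per state, the best achievable error is described by a Gaussian limit that depends on the instance. This description is useful only after a burn-in period, and known bounds on that period grow quickly with the effective horizon $H=1/(1-\gamma)$.

Khamaru et al. [6] proved a local minimax lower bound that requires $N\gtrsim H^2$, and a matching upper bound that requires $N\gtrsim H^3$. They asked whether these conditions are needed, and what happens without them when rewards are deterministic.

Their running example, like the standard worst-case constructions [1], contains a transition of probability about $1/H$. Many queues, grid worlds and games of chance contain no such transition. They may mix very slowly and have very rare events, but each individual move has moderate probability. In this paper, we answer the questions of [6] as a function of the smallest nonzero transition probability. When this probability is constant, the burn-in is about $\sqrt H$.

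### 1.1 Related work

**Instance-dependent guarantees:** Our starting point is the paper [6], whose finite-sample benchmark follows Cai and Low [3]. Pananjady and Wainwright [12] bounded the error of the plug-in estimator for $N\gtrsim H^2$, and Li et al. [7] extended the range to $N\gtrsim H$. Both bounds use a larger functional than that of [6], together with a remainder of order $H/N$. Mou et al. [9] attain the Gaussian risk up to a constant factor and higher-order terms, after a burn-in polynomial in $H$. We know of no earlier guarantee that attains the functional of [6] with $N\ll H$.

**Worst-case guarantees:** Over all chains with bounded rewards, accuracy $\epsilon$ costs about $H^3/\epsilon^2$ samples per state [1, 7], and model-free methods achieve this rate as well [4]. Zurek and Chen [16] give plug-in guarantees in terms of span and mixing parameters that remain valid below the horizon.

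**Perturbation theory and random environments:** O'Cinneide [11] and Thiede et al. [15] bound relative errors in stationary distributions under entrywise perturbations. The first inequality in our Lemma 1 is of this type. For the second, we control gradients of harmonic functions by entropy, an idea used by Benjamini et al. [2] and related to the total variance lemma of [1]. Our examples were suggested by Sinai's random walk in a random environment [14].

**Bias reduction:** Mannor et al. [8] studied the bias of the plug-in estimator. Our estimator combines the recentering of [6] with a fresh preconditioner in each epoch, as in the iterative Hessian sketch [13] and in cross-fitting [10]. High-order expansions of the value error also appear in [7].

### 1.2 Contributions

**Lower bounds:** A birth–death queue shows that the variance functional of [6] can be wrong in either direction, by a polynomial factor, when $N\ll\sqrt{H/p}$ (Theorem 1). We then extend the local minimax lower bound to every sample size, with a loss that matches this example (Theorem 2).

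**Suboptimality of the plug-in estimator:** We construct a chain driven by fair coins on which the plug-in estimator misses the benchmark by a factor $H/\sqrt N$ (Proposition 1).

**Optimality of recentering:** We give an estimator that matches these lower bounds on both sides of the threshold (Theorem 3). Thus one-dimensional queues have the longest burn-in among all chains with a given $p\gtrsim1/H$, up to logarithmic factors.

### 1.3 Notation

The symbols $c,C$ denote positive universal constants whose values may vary. Numbered constants are fixed. We write $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for a scalar random variable. Inequalities and absolute values of matrices are entrywise.

## 2 Background and problem formulation

### 2.1 Markov reward processes and observations

An instance $\mathcal P=(P,r)$ consists of a stochastic matrix on $D$ states and a reward vector. We assume $\gamma\in[1/2,1)$, and write
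$$U=(I-\gamma P)^{-1},\qquad \theta^*=Ur.$$
For each state $j$, we observe $N$ next states drawn from row $j$ of $P$ and $N$ rewards drawn from $\mathcal N(r_j,\sigma_r^2)$, all independently. Deterministic rewards correspond to $\sigma_r=0$.

Let $\mathcal C_p$ be the class of instances in which **every nonzero entry of $P$ is at least $p$**. The locations of these entries are arbitrary and unknown.

### 2.2 Local complexity measures

Let $\sigma_a^2(y)$ be the variance of $y_x$ when $x$ is drawn from row $a$ of $P$, and set $\sigma_a=\sigma_a(\theta^*)$. The functionals of [6] are
$$\nu=\max_\ell\Big(\sum_jU_{\ell j}^2\sigma_j^2\Big)^{1/2},\qquad \rho=\sigma_r\max_\ell\Big(\sum_jU_{\ell j}^2\Big)^{1/2}.$$
Put $\eta_j^2=\gamma^2\sigma_j^2+\sigma_r^2$ and let $Z\sim\mathcal N(0,U\,\mathrm{diag}(\eta_j^2)\,U^\top)$. By Proposition 1 of [6], the local asymptotic minimax risk equals $\mathbb E\|Z\|_\infty$. The largest standard deviation $v$ of a coordinate of $Z$ satisfies
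$$v\asymp\gamma\nu+\rho,\qquad cv\le\mathbb E\|Z\|_\infty\le Cv\sqrt{\log(2D)}.$$
The finite-sample benchmark of [6] is the two-point risk
$$\mathfrak M_N(\mathcal P)=\sup_{\mathcal P'}\inf_{\widehat\theta}\max_{\mathcal Q\in\{\mathcal P,\mathcal P'\}}\sqrt N\,\mathbb E_{\mathcal Q}\|\widehat\theta-\theta^*(\mathcal Q)\|_\infty .$$

## 3 Main results

Our statements involve the quantities
$$N_*:=\sqrt{H/p}+1/p\qquad\text{and}\qquad L:=\log(8DH).$$
When $p\ge1/H$, we have $N_*\asymp\sqrt{H/p}$. We have not optimized the powers of $L$.

### 3.1 Lower bounds

#### 3.1.1 A simple construction

Fix $p\le1/4$, an even integer $D$, and $\delta\in[0,\log2]$. Consider the queue on $\{1,\dots,D\}$ with
$$P_{i,i+1}=pe^{\delta}\ \ (i<D),\qquad P_{i,i-1}=p\ \ (i>1),\qquad r_i=\begin{cases}-1,&i\le D/2,\\+1,&i>D/2.\end{cases}\tag{1}$$
The remaining probability is placed on self-loops, so the instance lies in $\mathcal C_p$.

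**Theorem 1.** *Let $p\le1/4$ and $\sigma_r=0$.*

*(a) For every $N\ge1/p$, there are two birth–death instances in $\mathcal C_p$, on the same set of at most $3+\sqrt H$ states and with $\nu>0$, such that every estimator satisfies*
$$\sqrt N\,\mathbb E\|\widehat\theta-\theta^*\|_\infty\ge c\Big(1+\frac{H}{pN^2\log^5H}\Big)\nu$$
*on at least one of them.*

*(b) If $p\ge32/H$, there is an instance of the form (1), with at most $\sqrt H$ states, such that $\nu^2\ge cH^2N_*$ and*
$$\mathfrak M_N(\mathcal P)\le C\sqrt{N/N_*}\;\nu\qquad\text{for all }N\ge1.$$

Part (a) shows that no estimator attains the leading term of Theorem 2 of [6] well below $N_*$. It does not contradict the full bound in that theorem, which has an additional term proportional to $H/N$ times the span of $\theta^*$. Part (b) shows that the conclusion of Theorem 1 of [6] also fails well below $N_*$.

The threshold has an intuitive explanation. The log-ratio of the stationary probabilities at the two ends of the queue is a sum of about $D$ terms, each estimated with variance about $1/(pN)$. The queue can mix within the horizon for $D$ up to about $\sqrt{pH}$. At that size, the log-ratio is uncertain by more than a constant precisely when $N\lesssim\sqrt{H/p}$.

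#### 3.1.2 A local minimax bound for every sample size

The next result shows that Theorem 1(b) is the worst case, up to a factor $\sqrt L$.

**Theorem 2.** *For every $\mathcal P\in\mathcal C_p$ and every $N\ge1$,*
$$\mathfrak M_N(\mathcal P)\ge c\Big(\min\Big\{1,\sqrt{\tfrac{N}{LN_*}}\Big\}\,\gamma\nu+\rho\Big).$$
*The first term is witnessed by an alternative in $\mathcal C_{p/2}$ with the same rewards.*

### 3.2 Suboptimality of the plug-in estimator

Standard procedures do not reach the threshold $N_*$. Consider one absorbing state with deterministic unit reward, so that $\nu=0$ and $\theta^*=H$. Starting from zero, $N$ temporal difference updates with stepsizes in $[0,1]$ produce a value of at most $N$, with or without variance reduction.

The plug-in estimator $\widehat\theta_{\rm plug}=(I-\gamma\widehat P)^{-1}\widehat r$ avoids this difficulty, but its bias accumulates along trajectories.

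**Proposition 1.** *For every $H\ge2$, there is an instance in $\mathcal C_{1/2}$ with $D\le9H^2$, $\sigma_r=0$ and $\nu\asymp1$, such that*
$$\sqrt N\,\mathbb E\|\widehat\theta_{\rm plug}-\theta^*\|_\infty\ge c\,\frac H{\sqrt N}\,\nu\qquad\text{for all }N\ge8\log H.$$

### 3.3 Recentered least-squares policy evaluation

#### 3.3.1 The estimator

Let $c_1$ be a sufficiently large universal constant, and let $\widehat r$ be the average of all observed reward vectors.

**Above the threshold:** Suppose that $N\ge c_1L^{10}N_*$, and set
$$\omega=(L^{10}N_*/N)^{1/4},\qquad K=\lceil L\rceil+1,\qquad n=\lceil\omega N/L\rceil.$$
Split the transition samples into disjoint batches, with empirical matrices $\widehat P_0,\dots,\widehat P_K$ and $\widehat P'_1,\dots,\widehat P'_K$. Each batch has $n$ samples per state, except that $\widehat P'_K$ uses the remaining $N'=N-2Kn\ge(1-8\omega)N$. With $\widehat U_k=(I-\gamma\widehat P_k)^{-1}$, compute
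$$\theta_0=\widehat U_0\widehat r,\qquad \theta_k=\theta_{k-1}+\widehat U_k\big(\widehat r+\gamma\widehat P'_k\theta_{k-1}-\theta_{k-1}\big),\tag{2}$$
and return $\widehat\theta=\theta_K$. The output has the form $\mathcal U\widehat r$, where the matrix $\mathcal U$ depends only on the transition samples.

**Below the threshold:** Suppose that $3c_1L^{10}/p\le N<c_1L^{10}N_*$. Define a shorter horizon $H'$ and a factor $\lambda$ by
$$N=c_1L^{10}\big(\sqrt{H'/p}+1/p\big),\qquad \lambda\gamma=1-1/H'.$$
Construct $\mathcal U$ as above for the discount factor $\lambda\gamma$, keeping the same $L$. If
$$\|(1-\lambda)\,\mathcal U\|_\infty\le1-\frac{\lambda H'}{2H},\tag{3}$$
return the solution of $\widehat\theta=\mathcal U\big(\lambda\widehat r+(1-\lambda)\widehat\theta\big)$. Otherwise, return $\widehat\theta_{\rm plug}$.

#### 3.3.2 Instance-dependent guarantees

**Theorem 3.** *Let $\mathcal P\in\mathcal C_p$ and $\sigma_r\ge0$.*

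*(a) If $N\ge c_1L^{10}N_*$, then*
$$\sqrt N\,\mathbb E\|\widehat\theta-\theta^*\|_\infty\le\Big\{1+C\Big(\frac{L^{10}N_*}N\Big)^{1/6}\Big\}\,\mathbb E\|Z\|_\infty .$$

*(b) If $N\ge3c_1L^{10}/p$, then*
$$\sqrt N\,\mathbb E\|\widehat\theta-\theta^*\|_\infty\le CL^{21}\Big(1+\frac H{pN^2}\Big)(\gamma\nu+\rho).$$

Neither bound contains a span term or an initialization term. Up to logarithms, the condition in part (b) asks only that each possible transition be observed. Combining the three theorems gives two characterizations.

**Corollary 1.** *Let $\sigma_r=0$ and $D\ge3+\sqrt H$, and write $\approx$ for equality up to constants and powers of $L$. The suprema below range over instances with $D$ states.*

*(a) If $p\le1/4$ and $N\ge3c_1L^{10}/p$, then*
$$\inf_{\widehat\theta}\ \sup_{\mathcal P\in\mathcal C_p,\ \nu>0}\ \frac{\mathbb E\|\widehat\theta-\theta^*\|_\infty}{\nu/\sqrt N}\ \approx\ 1+\frac H{pN^2}.$$

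*(b) If $32/H\le p\le1/8$, then for all $N\ge1$,*
$$\inf_{\widehat\theta}\ \sup_{\mathcal P\in\mathcal C_p,\ \|r\|_\infty\le1}\mathbb E\|\widehat\theta-\theta^*\|_\infty\ \approx\ \min\Big\{H,\ \frac{H^{5/4}}{p^{1/4}\sqrt N}\Big\}.$$

Part (b) interpolates between sample complexity $H^{5/2}/\epsilon^2$ at constant $p$ and the classical $H^3/\epsilon^2$ at $p\asymp1/H$.

## 4 Proofs

We use Le Cam's method in the following form. If the Kullback–Leibler (KL) divergence between the data distributions of two instances is at most $1/2$, then every estimator has risk at least $\|\theta^*-\theta^{*\prime}\|_\infty/4$ on one of them. When the rewards agree, this divergence is at most $N$ times the sum of the $\chi^2$-divergences between corresponding rows.

The assumption $\mathcal P\in\mathcal C_p$ enters through two elementary inequalities:
$$|y_x-(Py)_a|\le\frac{\sigma_a(y)}{\sqrt p}\ \text{ if }P_{ax}>0,\qquad \Big(\sum_xP_{ax}y_x^2\Big)^{1/2}\le\frac{(Py)_a}{\sqrt p}\ \text{ if }y\ge0.\tag{4}$$

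Finally, let $\tau_b$ be the hitting time of state $b$, and set $F_{ab}=\mathbb E_a[\gamma^{\tau_b}]$. The strong Markov property gives
$$U_{ab}=F_{ab}U_{bb}\le U_{bb},\qquad F_{\ell a}F_{ab}\le F_{\ell b}.\tag{5}$$

### 4.1 Proof of Theorem 1

The queue (1) has stationary distribution $\pi_i\propto e^{\delta i}$. For a reward vector $s$, let $y=Us$ and $g_i=y_{i+1}-y_i$, with $g_0=g_D=0$. Multiplying the Bellman equations by $\pi_k$ and summing gives
$$\gamma pe^\delta\,\pi_ig_i=\sum_{k\le i}\pi_k\Big(\frac{y_k}H-s_k\Big)=-\sum_{k>i}\pi_k\Big(\frac{y_k}H-s_k\Big).\tag{6}$$
From now on, $g$ denotes the increments for $s=r$. Since $\|\theta^*\|_\infty\le H$ and $\pi$ is nondecreasing,
$$|g_i|\le4D/p,\qquad \max_k\theta^*_k-\min_k\theta^*_k\le\Lambda:=4D^2/p.\tag{7}$$

#### 4.1.1 Proof of part (a)

Suppose first that $H/(pN^2\log^5H)$ exceeds a large constant. Take
$$D=2\lceil48pN\log^2H\rceil,\qquad\delta=2\log(H)/D.$$
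Then $\delta\le\log 2$ and $2\le\Lambda\le H/4$. In particular, $D\le\sqrt H$.

**Separation:** The lower half of the queue has stationary mass at most $e^{-\delta D/2}=1/H$. Hence $\pi^\top\theta^*=H\pi^\top r\ge H-2$, and (7) gives
$$H/2\le H-2\Lambda\le\theta^*_k\le H\qquad\text{for all }k.\tag{8}$$
For the second instance, reflect the transition matrix through $i\mapsto D+1-i$ and keep $r$. By symmetry, this instance has the same $\nu$, and all its values are at most $-H/2$.

The two matrices have the same support, and their entries differ by at most $2p\delta$. The KL divergence is therefore at most $12NDp\delta^2\le1/2$. Every estimator has risk at least $H/4$ on one of the instances.

**Bounding $\nu$:** Use the first sum in (6) for $i<D/2$, and the second sum together with (8) for $i\ge D/2$. This yields
$$\pi_i|g_i|\le\frac{4\Lambda}{pH}.\tag{9}$$
Next apply (6) with $s$ equal to the indicator of state $i$. Since $\pi^\top U=H\pi^\top$, the sums in (6) have absolute value at most $\pi_i$. Thus $d_k:=|U_{k+1,i}-U_{ki}|\le2\pi_i/(p\pi_k)$, and
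$$U_{ii}-H\pi_i=\sum_k\pi_k(U_{ii}-U_{ki})\le\sum_{k<i}D\pi_kd_k+\sum_{i\le k<D}d_k\le\frac{2D^2\pi_i}p+\frac{2D}p .$$
It follows that $U_{\ell i}\le2H\pi_i+2D/p$ for all $\ell$.

We also have $\sigma_i\le\sqrt{2p}\,(|g_i|+|g_{i-1}|)$ and $\pi_i\le2\pi_{i-1}$. Combining these facts with (7) and (9) gives $U_{\ell i}\sigma_i\le C\Lambda/\sqrt p$, and hence $\nu\le C\Lambda\sqrt{D/p}$. Therefore
$$\frac{\sqrt N\,H/4}{\nu}\ge\frac{cH}{\Lambda}\sqrt{\frac{pN}D}\ge\frac{cH}{pN^2\log^5H}.$$

**The remaining case:** If $H/(pN^2\log^5H)$ is bounded by a constant, a constant ratio suffices. Let a state with zero reward move to two absorbing states, with rewards $\pm1$, with probabilities $\frac12\pm\frac1{8\sqrt N}$. Swap these probabilities for the second instance. Both instances have $0<\nu\le H$, their values differ by $\gamma H/(2\sqrt N)$, and the KL divergence is below $1/2$. ∎

#### 4.1.2 Proof of part (b)

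Take $\delta=0$, and let $D$ be the largest even integer with $8D^2\le pH$. Since $\pi^\top\theta^*=0$, the bound (7) gives $\|\theta^*\|_\infty\le\Lambda\le H/2$. For $i\le D/2$, equation (6) then gives $g_i\ge i/(2p)$. The self-loop probability is at least $1/2$, so $\sigma_i^2\ge pg_i^2/2\ge i^2/(8p)$.

Every column of $U$ has average $H/D$. Averaging over $\ell$ and applying Jensen's inequality,
$$\nu^2\ge\frac{H^2}{D^2}\sum_{i\le D/2}\frac{i^2}{8p}\ge\frac{H^2D}{192p}\ge cH^2N_* .$$
On the other hand, $\mathfrak M_N(\mathcal P)\le\sqrt N H$. Indeed, an alternative with different rewards is recognized without error. Against an alternative with the same rewards, the estimate $0$ has error at most $H$ on both instances. ∎

### 4.2 Proof of Theorem 2

The following lemma is the source of the square root in all our positive results. Define
$$M_{ab}=\sigma_a(U_{\cdot b}),\qquad G_{ab}=U_{bb}\,F_{ab}^{\,1-1/L},\qquad \bar U_{ab}=U_{ab}+\frac1{DH}.$$
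The product $U_{\ell a}M_{ab}$ measures the sensitivity of $U_{\ell b}$ to row $a$ of $P$. The matrix $G$ is a slightly inflated version of $U$.

**Lemma 1.** *Let $\mathcal P\in\mathcal C_p$, $A=3/\sqrt p$ and $B=100L(\sqrt H+1/\sqrt p)$, so that $AB=300LN_*$. Then $U\le G\le e^2\bar U$, and for all states $\ell,b$,*
$$\max_aG_{\ell a}M_{ab}\le A\,G_{\ell b},\qquad\sum_aG_{\ell a}M_{ab}\le B\,G_{\ell b}.\tag{10}$$

The proof is in Appendix A. Since $U_{jj}\ge1$, we have $\sigma_j\le\nu$ and $\eta_j\le v$. Consequently,
$$\sum_j\bar U_{\ell j}^2\sigma_j^2\le4\nu^2,\qquad\sum_j\bar U_{\ell j}^2\eta_j^2\le4v^2.\tag{11}$$

To obtain the term $\rho$, shift $r$ by a vector of length $\sigma_r/\sqrt N$ parallel to the longest row of $U$, and apply Le Cam's method.

For the other term, assume $\nu>0$ and let $\ell$ attain the maximum in its definition. We perturb $P$ in the direction used in [6], namely
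$$\Xi_{ax}=P_{ax}U_{\ell a}\big(\theta^*_x-(P\theta^*)_a\big)/\nu .$$
Put $\chi_a=U_{\ell a}\sigma_a/\nu$, so that $\sum_a\chi_a^2=1$. The rows of $\Xi$ sum to zero, and
$$\sum_x\frac{\Xi_{ax}^2}{P_{ax}}=\chi_a^2,\qquad(\Xi\theta^*)_a=\chi_a\sigma_a,\qquad|(\Xi U)_{ab}|\le\chi_aM_{ab}.$$

Let $t=c/\sqrt{\max\{N,LN_*\}}$ with $c$ small, and set $P'=P+t\Xi$. By (4), $|t\Xi|\le P/2$. Thus $(P',r)\in\mathcal C_{p/2}$, and the KL divergence is at most $Nt^2\le1/2$.

The Cauchy–Schwarz inequality and (10) give $G\,|\Xi U|\le\sqrt{AB}\,G$. Hence the series $U'=\sum_{k\ge0}U(\gamma t\Xi U)^k$ converges to $(I-\gamma P')^{-1}$, and $|U'-U|\le2t\sqrt{AB}\,G$. Using (11), we find
$$\theta^{*\prime}_\ell-\theta^*_\ell=\gamma t\sum_aU'_{\ell a}\chi_a\sigma_a\ge\gamma t\nu\big(1-4e^2t\sqrt{AB}\big)\ge\gamma t\nu/2 .$$
Le Cam's method completes the proof. ∎

### 4.3 Proof of Proposition 1

Take $m=\lceil H\rceil$ layers, and choose $k$ with $m\le2^k<2m$. For each layer and each label in $\{0,1\}^k$, create a waiting state and a branching state, with the following transitions:

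- A waiting state stays put with probability $1/2$, and otherwise moves to its branching state.
- A branching state moves to a waiting state in the next layer. The new label is obtained by deleting the first bit and appending a fair bit.
- Branching states in the last layer are absorbing.

Let $\theta^*$ be the indicator of the waiting states, and set $r=(I-\gamma P)\theta^*$.

Here $\sigma_j=1/2$ at waiting states and $\sigma_j=0$ elsewhere. A waiting state, once reached, is visited twice on average. After $d$ branchings, the label is uniform on $2^{\min\{d,k\}}$ values. Therefore
$$1/4\le\nu^2\le\sum_{d=0}^{m-1}2^{-\min\{d,k\}}\le3 .$$

Let $\widehat w$ be the empirical self-loop probability of a waiting state. The plug-in errors satisfy
$$e_{\rm wait}=\frac{\gamma(\widehat w-\frac12)+\gamma(1-\widehat w)\,e_{\rm branch}}{1-\gamma\widehat w}.$$
The error $e_{\rm branch}$ is zero in the last layer. Elsewhere, it is $\gamma$ times an empirical average of errors in the next layer. Since rows are sampled independently, the mean error $x_t$ at a waiting state of layer $t$ obeys $x_t=\mu+\phi x_{t+1}$, with $x_{m+1}=0$. The coefficients are
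$$\mu=\gamma\,\mathrm{Cov}\Big(\widehat w,\frac1{1-\gamma\widehat w}\Big)\ge\frac{\gamma^2}{4N},\qquad\phi=\gamma\Big(1-\mathbb E\frac{1-\gamma}{1-\gamma\widehat w}\Big)\ge\Big(1-\frac6H\Big)_+ .$$
The last inequality uses $\mathbb P(\widehat w>3/4)\le e^{-N/8}\le1/H$. We conclude that $x_1=\mu\sum_{t=0}^{m-1}\phi^t\ge cH/N$. ∎

### 4.4 Proof of Theorem 3

Write $\Delta_k=\widehat P_k-P$ and $\Delta_k'=\widehat P_k'-P$. Bernstein's inequality and (4) imply that, for any of these matrices $\Delta$, any fixed vectors $w,y$, and $2\le k\le pn$,
$$\Big\|\sum_aw_a(\Delta y)_a\Big\|_k\le C\sqrt{\frac kn}\Big(\sum_aw_a^2\sigma_a^2(y)\Big)^{1/2}.\tag{12}$$
Define
$$T_k=\gamma\widehat U_k(\Delta_k'-\Delta_k),\qquad W_{k,s}=T_kT_{k-1}\cdots T_{s+1}\widehat U_s\quad(0\le s\le k\le K),$$
so that $W_{s,s}=\widehat U_s$. Let $\zeta_0=\widehat r-r+\gamma\Delta_0\theta^*$, and let $\zeta_s=\widehat r-r+\gamma\Delta_s'\theta^*$ for $s\ge1$.

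The recursion (2) gives $\theta_0-\theta^*=\widehat U_0\zeta_0$, as well as
$$\theta_k=T_k\theta_{k-1}+\widehat U_k\widehat r,\qquad\theta_k-\theta^*=T_k(\theta_{k-1}-\theta^*)+\widehat U_k\zeta_k .$$
Unrolling these relations,
$$\mathcal U=\sum_{s=0}^KW_{K,s},\qquad\theta_K-\theta^*=\sum_{s=0}^KW_{K,s}\,\zeta_s.\tag{13}$$

At our sample sizes, the matrices $T_k$ need not be contractions in the maximum norm. Nevertheless, the products $W_{k,s}$ decay entrywise relative to $U$. Set $q=2\lceil2L\rceil$ and $\varepsilon=c_0\sqrt{L^7N_*/n}$, where $c_0$ is a large universal constant. Then $\varepsilon\le c_0\omega^{3/2}/L$, and we choose $c_1$ so that $\varepsilon\le1/600$ and $\omega\le1/16$.

**Lemma 2.** *For all $0\le s\le k\le K$ and all states $\ell,j$,*
$$\|(W_{k,s})_{\ell j}\|_q\le16\,\varepsilon^{k-s}\,\bar U_{\ell j},\qquad\|(\widehat U_k-U)_{\ell j}\|_q\le16\,\varepsilon\,\bar U_{\ell j}.$$

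We also need a Gaussian comparison, proved by the smooth-maximum interpolation of [5].

**Lemma 3.** *Let $X_i\in\mathbb R^D$ be independent and centered. Suppose that $\|X_i\|_\infty\le b$, $\max_\ell\sum_i\mathbb EX_{i\ell}^2\le v^2$ and $0<Lb^2\le v^2$. If $Y$ is a centered Gaussian vector with the same covariance as $\sum_iX_i$, then for every $y\in\mathbb R^D$,*
$$\mathbb E\Big\|y+\sum_iX_i\Big\|_\infty\le\mathbb E\|y+Y\|_\infty+Cv\,(L^2b/v)^{1/3}.$$

Both lemmas are proved in Appendix B.

#### 4.4.1 Proof of part (a)

If $v=0$, every $\zeta_s$ vanishes and the estimator is exact. Assume $v>0$. By (13),
$$\theta_K-\theta^*-U\zeta_K=(\widehat U_K-U)\zeta_K+\sum_{s=1}^{K-1}W_{K,s}\zeta_s+W_{K,0}\zeta_0 .$$
Every term on the right except the last has the form $W\zeta_s$, with $W$ independent of $\zeta_s$. Conditioning on $W$, and using (12), Gaussian moment bounds and Minkowski's inequality, we obtain
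$$\|(W\zeta_s)_\ell\|_q\le C\sqrt{\frac qn}\Big(\sum_j\|W_{\ell j}\|_q^2\,\eta_j^2\Big)^{1/2}.$$
Taking the maximum over $\ell$ costs a factor $D^{1/q}\le e$. By Lemma 2 and (11), these terms have total expected norm at most $C\varepsilon v\sqrt{L/n}$.

For the last term, the Cauchy–Schwarz inequality gives
$$\mathbb E\|W_{K,0}\zeta_0\|_\infty\le\sum_{\ell,j}16\varepsilon^K\bar U_{\ell j}\frac v{\sqrt n}\le\frac{C\varepsilon v}{\sqrt n},$$
because $\varepsilon^{K-1}\le e^{-L}$. Our choice of $n$ therefore yields
$$\sqrt N\,\mathbb E\|\theta_K-\theta^*-U\zeta_K\|_\infty\le C\omega v.\tag{14}$$

The vector $\sqrt{N'}\,U\zeta_K$ is the sum of a Gaussian reward term and one independent centered vector for each transition in the last batch. By (4), each of the latter has norm at most $b=v/\sqrt{pN'}$. The covariance of $\sqrt{N'}\,U\zeta_K$ is at most that of $Z$ in the semidefinite order. Lemma 3, applied conditionally on the rewards, and Jensen's inequality give
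$$\sqrt{N'}\,\mathbb E\|U\zeta_K\|_\infty\le\mathbb E\|Z\|_\infty+Cv\Big(\frac{L^4}{pN}\Big)^{1/6}\le\mathbb E\|Z\|_\infty+C\omega^{2/3}v.$$
The claim follows from (14), $N/N'\le1+C\omega$ and $v\le C\,\mathbb E\|Z\|_\infty$. ∎

#### 4.4.2 Proof of part (b)

By part (a), we may assume that $N<c_1L^{10}N_*$. Then
$$4\le H'<H,\qquad H'\ge cpN^2/L^{20},\qquad 1/2\le\lambda<1,\qquad(1-\lambda)H'=1-\lambda H'/H.$$

Consider the auxiliary MRP with matrix $P$, discount factor $\lambda\gamma$ and reward $\lambda r+(1-\lambda)\theta^*$. Its value function is $\theta^*$, and its resolvent $U'=(I-\lambda\gamma P)^{-1}$ satisfies $U'\le U$. The preceding arguments use only a lower bound on $L$, so they apply to this problem. By part (a), the vector
$$\xi=\mathcal U\big(\lambda\widehat r+(1-\lambda)\theta^*\big)-\theta^*$$
satisfies $\mathbb E\|\xi\|_\infty\le Cv\sqrt{L/N}$.

When (3) holds, we have $\widehat\theta-\theta^*=(1-\lambda)\,\mathcal U(\widehat\theta-\theta^*)+\xi$. Hence $\|\widehat\theta-\theta^*\|_\infty\le4(H/H')\|\xi\|_\infty$, which gives the claimed bound on this event.

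It remains to handle the failure of (3). By (13), Lemma 2 and Markov's inequality, with probability at least $1-D^2e^{-q}$,
$$|\mathcal U_{\ell j}-U'_{\ell j}|\le48e\varepsilon\Big(U'_{\ell j}+\frac1{DH}\Big)\qquad\text{for all }\ell,j.\tag{15}$$
Here we retain the additive term $1/(DH)$ of the original problem in the definition of $\bar U$. This is legitimate because the proofs of Lemmas 1 and 2 require only that this term lie in $[8e^{-L},1]$.

On the event (15), every entry of $\mathcal U$ is at least $-1/(4DH)$. The recursion (2) is exact for constant rewards, so every row of $\mathcal U$ sums to $H'$. Thus $\|\mathcal U\|_\infty\le H'+1/(2H)$, which implies (3) since $\lambda H'\ge1$.

Finally, the plug-in error equals $(I-\gamma\widehat P)^{-1}(\widehat r-r+\gamma(\widehat P-P)\theta^*)$, and its norm has root mean square at most $H\sqrt D\,v/\sqrt N$. By the Cauchy–Schwarz inequality, the failure event contributes at most $HD^{3/2}e^{-q/2}v/\sqrt N\le v/\sqrt N$. ∎

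### 4.5 Proof of Corollary 1

The examples of Theorem 1 can be padded to $D$ states with isolated absorbing states of zero reward. Part (a) then follows from Theorems 1(a) and 3(b).

For the lower bound in part (b), apply Theorem 2 to the instance of Theorem 1(b), with $2p$ in place of $p$. Both that instance and its alternative lie in $\mathcal C_p$.

For the upper bound, note that $\|r\|_\infty\le1$ implies $\sigma_a\le\sum_bM_{ab}$. Since $\sum_bG_{\ell b}\le CH$, Lemma 1 gives
$$\nu^2\le\max_\ell\Big(\max_aU_{\ell a}\sigma_a\Big)\Big(\sum_aU_{\ell a}\sigma_a\Big)\le C\,AB\,H^2\le CLH^2N_* .$$
Use Theorem 3(a) when $N\ge c_1L^{10}N_*$, and the estimate $0$ otherwise. ∎

## 5 Discussion

For chains whose nonzero transition probabilities are at least $p\gtrsim1/H$, both sample size requirements of [6] can be reduced to $\sqrt{H/p}$, up to logarithmic factors, and no further. Below this threshold, we have determined by how much the variance functional can overstate or understate the achievable error. Recentering is useful here even though the Bellman equations are solved exactly, because it removes a bias that can delay the plug-in estimator until $N\asymp H^2$.

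Several questions remain. Our threshold is sharp for the class $\mathcal C_p$, but individual chains can have a shorter burn-in. For example, (10) also holds with $B=DA$, so Theorems 2 and 3(a) remain valid with $D/p$ in place of $N_*$. We have not addressed estimation with $N\ll1/p$, where some transitions go unobserved. Finally, our estimator is tuned using $p$, and its logarithmic factors are large. Removing these limitations would help in assessing the method at moderate horizons.

## A Proof of Lemma 1

Set $\alpha=1/L\le1/2$. Clearly $U\le G$. If $F_{ab}\ge e^{-2L}$, then $G_{ab}\le e^2U_{ab}$. Otherwise, $G_{ab}\le e^2He^{-2L}\le e^2e^{-L}$. Hence $G\le e^2\bar U$.

Fix $b$, and write $h=F_{\cdot b}$ and $\bar h=Ph$. The identity $(I-\gamma P)U=I$ gives
$$\gamma\bar h_a=h_a\quad(a\ne b),\qquad\gamma\bar h_b=1-1/U_{bb},\qquad h_b=1.\tag{16}$$

**Step 1: The pointwise bound.** Fix $a$ and let $f=F_{\cdot a}$. By (5), the vectors $1-f$ and $u=h-h_af$ are nonnegative. Applying (16) to both $h$ and $f$ shows that
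$$(P(1-f))_a\le\frac1{U_{aa}},\qquad(Pu)_a\le\frac{h_a}{\gamma U_{aa}}.$$
Since $h=h_a+u-h_a(1-f)$, the second inequality in (4) gives $U_{aa}\sigma_a(h)\le Ah_a$. Consequently,
$$G_{\ell a}M_{ab}=U_{bb}F_{\ell a}^{1-\alpha}\,U_{aa}\sigma_a(h)\le A\,U_{bb}(F_{\ell a}F_{ab})^{1-\alpha}\le A\,G_{\ell b}.\tag{17}$$

**Step 2: From variance to entropy.** Let $\psi(t)=t\log t-t+1$, and define
$$E_a=\bar h_a\sum_xP_{ax}\,\psi(h_x/\bar h_a),$$
with $E_a=0$ when $\bar h_a=0$. We have $\psi(t)\ge(t-1)^2/3$ on $[0,2]$, and $\psi(t)\ge(t-1)/3$ for $t\ge2$. Split $h-\bar h_a$ according to whether $h_x\le2\bar h_a$, and apply (4) to the nonnegative part where $h_x>2\bar h_a$. This gives
$$\sigma_a(h)\le\sqrt{3\bar h_aE_a}+\frac{3E_a}{\sqrt p}\le3\Big(\sqrt H+\frac1{\sqrt p}\Big)\Big(E_a+\frac{\bar h_a}H\Big).\tag{18}$$

**Step 3: Summing the entropy.** Let $\varphi=h^{1+\alpha}$. The inequalities $t^{1+\alpha}\ge t+\alpha t\log t$ and $1-\gamma^\alpha\ge\alpha/H$ imply
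$$\gamma(P\varphi)_a\ge\gamma\bar h_a^{1+\alpha}+\gamma\alpha\,\bar h_a^\alpha E_a\ge(\gamma\bar h_a)^{1+\alpha}+\gamma\alpha\,\bar h_a^\alpha\Big(E_a+\frac{\bar h_a}H\Big).$$
By (16), the difference $(\gamma\bar h_a)^{1+\alpha}-\varphi_a$ vanishes for $a\neq b$, and is at least $-2/U_{bb}$ for $a=b$. Moreover,
$$\sum_aU_{\ell a}\big(\gamma(P\varphi)_a-\varphi_a\big)=-\varphi_\ell\le0 .$$
It follows that $\sum_aU_{\ell a}\bar h_a^\alpha(E_a+\bar h_a/H)\le4Lh_\ell$. Together with (18), this yields
$$\sum_aU_{\ell a}\,\bar h_a^\alpha\,\sigma_a(h)\le12L\Big(\sqrt H+\frac1{\sqrt p}\Big)h_\ell.\tag{19}$$

**Step 4: The summed bound.** By (17), the state $a=b$ contributes at most $AG_{\ell b}$ to the sum in (10). Each state with $F_{\ell a}F_{ab}\le F_{\ell b}/D^2$ contributes at most $AG_{\ell b}/D$. Every remaining state satisfies
$$F_{\ell a}^{-\alpha}\le(D^2h_a/h_\ell)^\alpha\le e^2\,\bar h_a^\alpha\,h_\ell^{-\alpha}.$$
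By (19), the remaining states contribute at most $12e^2L(\sqrt H+1/\sqrt p)\,G_{\ell b}$ in total. The three contributions sum to at most $BG_{\ell b}$. ∎

## B Proofs of auxiliary lemmas for Theorem 3

### B.1 Proof of Lemma 2

Set $t_0=K+\lceil4L\rceil+5$. A *chain of degree $t$* is a product
$$Q=\gamma^t\,U\Delta^{(1)}U\Delta^{(2)}\cdots U\Delta^{(t)}U,$$
in which each $\Delta^{(i)}$ is one of the matrices $\Delta_k$ or $\Delta'_k-\Delta_k$. Repetitions are allowed.

**Step 1: Moments of a chain.** We claim that
$$\|Q_{\ell j}\|_q\le(\varepsilon/2)^t\,G_{\ell j}\qquad\text{for }0\le t\le t_0.\tag{20}$$
The case $t=0$ is immediate. For $t\ge1$, put $a_{t+1}=j$ and write
$$Q_{\ell j}=\gamma^t\sum_{a_1,\dots,a_t}U_{\ell a_1}\prod_{i=1}^t(\Delta^{(i)}U)_{a_ia_{i+1}}.$$
Let $m=qt\le CL^2$, and note that $m\le pn$. The factor $(\Delta^{(i)}U)_{ab}$ is centered and depends only on samples from state $a$. By (12), its $m$-th moment norm is at most $\kappa M_{ab}$, where $\kappa=C\sqrt{m/n}$.

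Expand $\mathbb E[Q_{\ell j}^q]$ as a sum over $q$ paths, with $m$ indices in total. By independence across states, a term vanishes unless every value taken by these indices occurs at least twice. By Hölder's inequality, each remaining term has absolute value at most $\kappa^m$ times the product, over the $q$ paths, of
$$G_{\ell a_1}M_{a_1a_2}\cdots M_{a_tj}.$$
Group the terms by the partition of the $m$ positions into blocks of equal indices. There are at most $m^m$ partitions, and each relevant one has $d\le m/2$ blocks.

Fix a partition, and drop the requirement that different blocks take different values. Scan the positions from left to right, one path after another. At each position, the current path begins with a factor $G_{\ell a}M_{ab}$, where $a$ is the index at that position.

- If the block of $a$ has a later position, replace this factor by $AG_{\ell b}$, using the first inequality in (10).
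- Otherwise, all other occurrences of $a$ have already been removed. Sum over $a$, using the second inequality in (10), to obtain $BG_{\ell b}$.

The partition therefore contributes at most $\kappa^mA^{m-d}B^dG_{\ell j}^q\le\kappa^m(AB)^{m/2}G_{\ell j}^q$, since $A\le B$. As $q$ is even, we conclude that
$$\|Q_{\ell j}\|_q\le\big(m\kappa\sqrt{AB}\big)^tG_{\ell j}\le\Big(C\sqrt{L^7N_*/n}\Big)^tG_{\ell j}.$$
This proves (20) when $c_0$ is large enough.

**Step 2: Expansion of the products.** The resolvent identity $\widehat U_k=U+\gamma U\Delta_k\widehat U_k$ gives
$$W_{s,s}=U+\gamma U\Delta_sW_{s,s},\qquad W_{k,s}=\gamma U\Delta_kW_{k,s}+\gamma U(\Delta'_k-\Delta_k)W_{k-1,s}\quad(k>s).$$
Substitute these identities into themselves $t_0$ times. This writes $W_{k,s}$ as a main part plus a remainder.

The main part contains at most $2^t$ chains of each degree $t\in[k-s,t_0)$. By (20), its $(\ell,j)$ entry has $q$-th moment norm at most $2\varepsilon^{k-s}G_{\ell j}\le15\varepsilon^{k-s}\bar U_{\ell j}$.

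The remainder contains at most $2^{t_0}$ terms of the form $Q(I-\gamma P)W_{k',s}$, with $s\le k'\le k$. Here $Q$ is a chain of degree $t_0$ that involves only epochs $k',\dots,k$. We bound these terms by induction on $k$.

If $k'>s$, then $W_{k',s}=T_{k'}W_{k'-1,s}$ and $\|(I-\gamma P)T_{k'}\|_\infty\le4H$. The matrix $W_{k'-1,s}$ is independent of $Q$. By the induction hypothesis, its entries have $q$-th moment norm at most $32H$. Since the entries of $G$ are at most $H$,
$$\big\|\big(Q(I-\gamma P)W_{k',s}\big)_{\ell j}\big\|_q\le4H\,\Big\|\sum_a|Q_{\ell a}|\Big\|_q\,\Big\|\sum_b|(W_{k'-1,s})_{bj}|\Big\|_q\le128D^2H^3(\varepsilon/2)^{t_0}.$$
If $k'=s$, the same final bound follows from $\|\widehat U_s\|_\infty\le H$. This also covers the base case of the induction.

The whole remainder is thus bounded by $128D^2H^3\varepsilon^{t_0}\le\varepsilon^Ke^{-L}\le\varepsilon^K\bar U_{\ell j}$, which proves the first claim. For the second claim, take $s=k$ and omit the single chain of degree zero, which equals $U$. ∎

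### B.2 Proof of Lemma 3

Set $\beta=(L/(bv^2))^{1/3}$, so that $\beta b\le1$, and define
$$\Phi(z)=\beta^{-1}\log\sum_\ell2\cosh(\beta z_\ell).$$
Then $\|z\|_\infty\le\Phi(z)\le\|z\|_\infty+L/\beta$. Let $w(z)$ be the probability vector proportional to $\cosh(\beta z_\ell)$. Differentiation gives
$$|\nabla^3\Phi(z)[x,x,x']|\le2\beta^2\|x'\|_\infty\sum_\ell w_\ell(z)x_\ell^2,$$
and $w(z+x)\le e^2w(z)$ whenever $\|x\|_\infty\le b$.

Take $Y$ independent of the $X_i$, and define
$$S_t=y+\sqrt t\sum_iX_i+\sqrt{1-t}\,Y,\qquad\Sigma_i=\mathbb E[X_iX_i^\top].$$
Gaussian integration by parts yields
$$\frac d{dt}\mathbb E\Phi(S_t)=\frac12\sum_i\Big\{t^{-1/2}\,\mathbb E\langle\nabla\Phi(S_t),X_i\rangle-\mathbb E\,\mathrm{tr}\big(\nabla^2\Phi(S_t)\Sigma_i\big)\Big\}.$$
Expand the $i$-th summand around $S_t-\sqrt tX_i$, which is independent of $X_i$. The gradient term has mean zero, and the two Hessian terms cancel. By the bounds above, the remainder has absolute value at most
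$$C\beta^2b\sum_\ell\mathbb E[w_\ell(S_t)]\,\mathbb E[X_{i\ell}^2].$$
Summing over $i$ and integrating over $t$ gives $|\mathbb E\Phi(S_1)-\mathbb E\Phi(S_0)|\le C\beta^2bv^2$. Since $\beta^2bv^2=L/\beta=v(L^2b/v)^{1/3}$, the lemma follows. ∎
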